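# Minimum width for universal approximation in $W^{1,p}$: integer exponents and the exceptional space $H^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a compact domain, the minimum width for universal approximation is $\max\{d_x,d_y,2\}$ in $L^p$, and it can be larger in the uniform norm. We determine it when the gradient must be approximated too. For Leaky-ReLU, ELU, Softplus, Tanh and similar activation functions, the minimum width for $W^{1,p}([0,1]^{d_x},\mathbb R^{d_y})$ is
$$\max\{d_x+\mathbf 1_{d_x=d_y},\ d_y,\ \kappa(p)\},\qquad \kappa(p)=\begin{cases}4&\text{if }1\le p<2,\\ 5&\text{if }p=2,\\ 2\lceil p\rceil&\text{if }p>2,\end{cases}$$
whenever $\kappa(p)\le d_x+d_y/2$. This width suffices in all dimensions. The odd value at $p=2$ comes from a linking number in $\mathbb R^4$ that is stable in $H^1$, although $H^1$ does not control maps on surfaces uniformly. The same stability shows that the Jacobian of a $W^{1,2}$ homeomorphism in $\mathbb R^4$ cannot change sign, which settles the borderline case of a question of Hajłasz in that dimension. We also show that ReLU, unlike Leaky-ReLU, needs width $d_y+1$ whenever $d_x\ge2$.

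## 1 Introduction

A deep network can approximate every function only if its layers are wide enough, and the required width depends on how the error is measured. Kim, Min and Park (2024) proved that the minimum width $w_{\min}$ for $L^p$ approximation on a cube is $\max\{d_x,d_y,2\}$, where $d_x$ and $d_y$ are the input and output dimensions. They also proved that a topological obstruction can force a larger width for uniform approximation.

Their $L^p$ approximator is constant on small cells and changes abruptly between them, so it does not approximate derivatives. Derivatives are part of the loss in Sobolev training and in variational solvers for differential equations. There the error is measured in $W^{1,p}$, most often in $H^1=W^{1,2}$.

This paper finds the minimum width for these spaces. Topological obstructions appear one at a time as $p$ grows. The integer exponents lie exactly at the transitions, and they need new arguments for both the upper and the lower bound.

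**Table 1.** Bounds on the minimum width on $[0,1]^{d_x}$. Here $w^*=\max\{d_x+\mathbf 1_{d_x=d_y},d_y,\kappa(p)\}$.

| Reference | Norm | Activation | Bounds |
|---|---|---|---|
| Kim et al. (2024) | $L^p$ | ReLU and variants | $w_{\min}=\max\{d_x,d_y,2\}$ |
| Hanin and Sellke (2017) | uniform | ReLU | $d_x+1\le w_{\min}\le d_x+d_y$ |
| Kim et al. (2024) | uniform | monotone | $w_{\min}\ge d_y+1$ if $d_x<d_y\le2d_x$ |
| Chu and Weinkove (2026) | uniform | ReLU | $w_{\min}=d_x+d_y$ if $d_y\le d_x\in\{2,3,4,7,8\}$ |
| **Theorem 1** | $W^{1,p}$ | regular (Section 2) | $w_{\min}\le w^*$, with equality if $\kappa(p)\le d_x+d_y/2$ |
| **Theorem 2** | $W^{1,p}$ | ReLU | $d_y+1\le w_{\min}\le w^*+1$ if $d_x\ge2$ |

### 1.1 Related works

**Approximation of values.** Lu et al. (2017) and Hanin and Sellke (2017) gave the first bounds on the minimum width. Park et al. (2021) found the exact value for $L^p(\mathbb R^{d_x})$ by composing an encoder with a decoder. Compact domains were settled by Cai (2023), Kim et al. (2024) and Shin et al. (2025), for increasingly general activation functions.

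Lower bounds in the uniform norm use the fact that a narrow network is nearly a projection of an injective map (Johnson, 2019). This fact has been combined with crossing cells (Kim et al., 2024), double covers (Hwang, 2023; Chu and Weinkove, 2026) and linked spheres (Ren and Lim, 2026).

**Approximation of derivatives.** Hwang (2025) approximates diffeomorphisms by narrow networks in $W^{1,\infty}$. He shows that width $\min\{d_x+d_y,\max\{2d_x+1,d_y\}\}$ is optimal for this approach for certain pairs of dimensions. Our bound for finite $p$ can be about half as large.

**Sobolev homeomorphisms.** Hajłasz asked whether the Jacobian of a $W^{1,p}$ homeomorphism in $\mathbb R^n$ can change sign. Let $n\ge4$. Hencl and Malý (2010) showed with linking numbers that it cannot if $p>\lfloor n/2\rfloor$; see Campbell et al. (2025) for a recent use of their method. It can if $p<\lfloor n/2\rfloor$ (Hencl and Vejnar, 2016; Campbell et al., 2018). Goldstein and Hajłasz (2019) treated $p=\lfloor n/2\rfloor$ under additional regularity assumptions. To our knowledge, this case has remained open without them.

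**Techniques we borrow.** Retraction onto the skeleton of a shifted grid comes from Federer and Fleming (1960), and it is central to Bethuel's (1991) work on Sobolev maps. Approximation of volume-preserving maps by shears follows Andersén (1990). Adding the distance to a skeleton as a coordinate in a Borsuk–Ulam argument is due to Gromov (2010) and Blagojević et al. (2014). The quantity in Lemma 10 is a version of the triple linking number of surfaces (Sanderson, 1987).

### 1.2 Summary of results

- Theorem 1 gives the minimum width for $W^{1,p}$ when $\kappa(p)\le d_x+d_y/2$, with no exponent excluded. An integer $p\ge3$ behaves like the exponents just below it, whereas $H^1$ has a value of its own.
- Theorem 2 shows that ReLU and Leaky-ReLU, which have the same minimum width in $L^p$, differ in $W^{1,p}$.
- Theorem 3 answers Hajłasz's question for $n=4$ and $p=2$, using the lemma that gives our lower bound for $H^1$.

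### 1.3 Organization

Section 2 fixes notation and Section 3 states the results. Section 4 proves the upper bound in Theorem 1. Section 5 proves the lower bound and Theorem 3, and Section 6 concludes. The appendices contain three auxiliary proofs and the proof of Theorem 2.

## 2 Problem setup and notation

A $\sigma$ network alternates affine maps with coordinatewise applications of $\sigma:\mathbb R\to\mathbb R$, beginning and ending with an affine map. Its width is its largest hidden dimension. In proofs we write $n=d_x$, $m=d_y$ and $Q=[0,1]^n$.

For $1\le p<\infty$, $w_{\min}$ is the least width at which $\sigma$ networks are dense in $W^{1,p}(Q,\mathbb R^m)$ with the norm $\|f\|_p+\|Df\|_p$. It suffices to approximate smooth targets $f^*:\mathbb R^n\to\mathbb R^m$.

We call $\sigma$ **regular** if it is Lipschitz and nondecreasing and one of the following holds:

- $\sigma$ is Leaky-ReLU with a fixed slope in $(0,1)$;
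- $\sigma$ is $C^3$ near a point at which $\sigma'\sigma''\ne0$.

ELU, CELU, SELU, Softplus, Sigmoid and Tanh are regular.

Distances and Lipschitz constants refer to the maximum norm $|\cdot|$, while balls and spheres are Euclidean. The map $\iota:\mathbb R^n\to\mathbb R^w$ appends zeros, and $\pi:\mathbb R^w\to\mathbb R^m$ keeps the first $m$ coordinates. "PL" means piecewise linear.

An **embedding** of a compact set is a bi-Lipschitz map. Injective maps that are PL or locally bi-Lipschitz are embeddings. Embeddings form an open set in the Lipschitz norm, and two of them are **isotopic** if a path in this set joins them. An embedding of $L\subset\mathbb R^n$ is **standard** if it is isotopic to $\iota|_L$.

We use three classical facts.

- **Interpolation.** A map that is smooth on each simplex of a polyhedron is the limit in the Lipschitz norm of its PL interpolants on fine shape-regular subdivisions. If the map is only Lipschitz, the interpolants converge uniformly with bounded Lipschitz constants.
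- **Mazur's lemma.** If maps converge uniformly with bounded Lipschitz constants, then suitable convex combinations of them converge in $W^{1,p}$.
- **Slicing.** Let $M$ be a compact submanifold, or a finite union of grid faces, in the interior of $Q$. For small $\rho>0$ and Lipschitz $g$, Fubini's theorem gives
$$\int_{|z|<\rho}\|g(\cdot+z)\|_{W^{1,p}(M)}^p\,dz\le C\|g\|_{W^{1,p}(Q)}^p.\tag{1}$$

## 3 Main results

**Regular activation functions.** Let $\kappa(p)$ be $4$ for $1\le p<2$, $5$ for $p=2$, and $2\lceil p\rceil$ for $p>2$. Put
$$w^*=\max\{d_x+\mathbf 1_{d_x=d_y},\,d_y,\,\kappa(p)\}.$$

**Theorem 1.** *Let $\sigma$ be regular and $1\le p<\infty$. Then $\sigma$ networks of width $w^*$ are dense in $W^{1,p}([0,1]^{d_x},\mathbb R^{d_y})$. Moreover, $w_{\min}=w^*$ if $\kappa(p)\le d_x+d_y/2$, and also if $(d_x,d_y)=(4,3)$ and $p\le3$.*

The last case shows that the exponent $2$ can differ from all its neighbors. For maps $[0,1]^4\to\mathbb R^3$, the minimum width is $4$ for $p<2$, it is $5$ for $p=2$, and it is $6$ for $2<p\le3$. Some restriction on the dimensions is needed for equality, since Lemma 4 applied to $(x,y)\mapsto(y+f^*(x),x)$ shows that width $d_x+d_y$ always suffices.

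The formula can be understood as follows. For $k<p$, a small $W^{1,p}$ error is uniformly small on most $k$-dimensional slices, and such slices can be linked unless the width is at least $2k+2$. For $k=p$, long thin spikes cost almost nothing, and they save one neuron. To save a second neuron, we use about $1/r$ spikes of thickness $r$. Their total cost is $r^{p-2}$, which tends to zero exactly when $p>2$. Section 5.1 shows that no other construction saves the second neuron at $p=2$.

**ReLU.** A further obstruction, coming from convexity, applies to ReLU.

**Theorem 2.** *For ReLU networks with $d_x\ge2$ and $1\le p<\infty$, we have $d_y+1\le w_{\min}\le w^*+1$. Also $w_{\min}\ge w^*$ in the cases of equality listed in Theorem 1.*

Thus, if $d_y>d_x\ge2$ and $d_y\ge\kappa(p)$, the minimum width is exactly $d_y+1$ for ReLU and exactly $d_y$ for Leaky-ReLU.

**Sobolev homeomorphisms.** Our obstruction in $H^1$ applies to all injective maps, and it has the following consequence.

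**Theorem 3.** *Let $U\subset\mathbb R^4$ be open and connected. If $F\in W^{1,2}_{\rm loc}(U,\mathbb R^4)$ is continuous and injective, then either $\det DF\ge0$ almost everywhere or $\det DF\le0$ almost everywhere.*

## 4 Tight upper bound on minimum width for $W^{1,p}$ approximation

Let $w=w^*$ and $k=\min\{\lfloor p\rfloor,n\}$. Since $w\ge\kappa(p)$, one of the following holds:

- **(I)** $w\ge2k+2$;
- **(II)** $w=2k+1$ and $p=k\ge2$;
- **(III)** $w=2k$ and $p=k\ge3$.

In each case $k\le w-2$.

### 4.1 Reduction to standard embeddings

Let $\mathcal E$ consist of the Lipschitz maps $Q\to\mathbb R^w$ that are $W^{1,p}$ limits of maps $\Phi\circ\iota$, where $\Phi$ is a smooth diffeomorphism of $\mathbb R^w$. The next lemma is proved in Appendix A.

**Lemma 4.** *Let $\sigma$ be regular, $w\ge\max\{n,m\}$ and $w>\min\{n,m\}$. For every $G\in\mathcal E$, the map $\pi\circ G$ is a $W^{1,p}$ limit of $\sigma$ networks of width $w$.*

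**Lemma 5.** *For every standard embedding $J:L\to\mathbb R^w$, there is a Lipschitz map $\Phi:\mathbb R^w\to\mathbb R^w$ such that $\Phi\circ\iota=J$ on $L$ and $\Phi\circ\mathcal E\subset\mathcal E$.*

*Proof.* Divide the isotopy into steps $J_0,\dots,J_N$ so short that each $(J_{i+1}-J_i)\circ J_i^{-1}$ is $\frac12$-Lipschitz. Extend this map coordinatewise to a $\frac12$-Lipschitz map $\psi$ on $\mathbb R^w$. It suffices to show that $\mathrm{id}+\psi$ preserves $\mathcal E$.

If $\psi$ is smooth, this holds because $\mathrm{id}+\psi$ is a diffeomorphism that acts continuously on $W^{1,p}$. In general, fix $G\in\mathcal E$. By Mazur's lemma, there are convex combinations $\psi_j$ of mollifications of $\psi$ with $\psi_j\circ G\to\psi\circ G$ in $W^{1,p}$. They are smooth and $\frac12$-Lipschitz. ∎

### 4.2 Coding scheme (proof of upper bound in Theorem 1)

Like Park et al. (2021) and Kim et al. (2024), we compose an encoder with a decoder. Our encoder leaves most inputs unchanged and sends almost all the others to a $k$-dimensional skeleton.

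Take a cubical grid of mesh $h$ in $\mathbb R^n$, with $k<n$. For $x$ in a cell with center $c$, let $\mu(x)$ be the $(k+1)$-th smallest of the numbers $2|x_i-c_i|/h$. For a $(2/h)$-Lipschitz function $\nu:\mathbb R^n\to[0,1]$, such as $\mu$, define on $\{\nu>0\}$
$$R_\nu(x)_i=c_i+\operatorname{clip}_{[-h/2,\,h/2]}\frac{x_i-c_i}{\nu(x)}.$$
This map preserves each cell. It fixes $x$ if $\nu(x)=1$, and it sends $x$ to the $k$-skeleton $K$ of the grid if $\nu(x)=\mu(x)$.

**Lemma 6 (encoder).** *We have $|DR_\nu|\le2/\nu$. If $\inf\nu>0$, then $\iota\circ R_\nu\in\mathcal E$. For every cell $Z$, every Borel function $u\ge0$ and $p<k+1$,*
$$\operatorname{vol}(Z\cap\{\mu<\delta\})\le Ch^n\delta^{k+1},\qquad \int_Z(u\circ R_\mu)\,\mu^{-p}\le Ch^{n-k}\int_{K\cap Z}u,\tag{2}$$
*where $C$ depends only on $n,k,p$.*

Next we lift the target to $\mathbb R^w$ so that it is injective on most of the domain. Let $Q'=[-1,2]^n$.

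**Lemma 7.** *For every $\varepsilon>0$, there are a set $\Sigma$, a locally Lipschitz map $g:Q'\setminus\Sigma\to\mathbb R^w$, and a finite union $\Omega$ of disjoint closed cubes in the interior of $Q'\setminus\Sigma$, such that:*

*(a) $\Sigma$ is empty if $w>n$, and it is a finite union of segments if $w=n$;*

*(b) $\operatorname{vol}(Q'\setminus\Omega)<\varepsilon$ and $\int_{Q'}|D(\pi g-f^*)|^p<\varepsilon$;*

*(c) near each cube of $\Omega$, the map $g$ is affine and injective, and it preserves orientation if $w=n$; no point of $\Omega$ has the same image as another point.*

Lemmas 6 and 7 are proved in Appendix B. The main step is the following lemma.

**Lemma 8 (decoder).** *Let $K$ be a finite union of $k$-dimensional grid faces and let $L=\Omega\cup K$, where $\Omega$ may be empty. Let $g$ be Lipschitz near $L$ and satisfy (c). In each of the cases (I)–(III), $g$ is a limit in $W^{1,p}(K)$ of standard embeddings of $L$ that equal $g$ on $\Omega$.*

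We now deduce the upper bound. If $k=n$, apply Lemma 8 with $K=Q$, $\Omega=\emptyset$ and $g=(f^*,0)$, and then Lemmas 5 and 4. So assume $k=\lfloor p\rfloor<n$. Below, $C$ depends only on $n,w,p,f^*$.

Take $g,\Omega,\Sigma$ from Lemma 7 and put
$$N=\{x\in Q':\operatorname{dist}(x,\mathbb R^n\setminus\Omega)\le2h\}.$$
For small $h$, we have $\operatorname{vol}(N)<\varepsilon$ and $\int_N|D\pi g|^p\le C\varepsilon$. Let $K$ be the $k$-skeleton of the cells meeting $Q$.

Almost every shift of the grid makes $K$ miss $\Sigma$, since $k+1<n$ when $w=n$. Averaging over shifts gives such a grid with $h^{n-k}\int_{K\cap N}|D\pi g|^p\le C\varepsilon$. Lemma 8 then provides a standard embedding $J$, equal to $g$ on $\Omega$, with
$$h^{n-k}\int_{K\cap N}|D\pi J|^p\le C\varepsilon.\tag{3}$$
Let $\Phi$ be given by Lemma 5, and define
$$\chi=\operatorname{clip}_{[0,1]}\big(\operatorname{dist}(\cdot,\mathbb R^n\setminus\Omega)/h-1\big),\qquad \nu=\max\{\mu,\chi,\delta\},\qquad F=\pi\circ\Phi\circ\iota\circ R_\nu.$$
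By Lemmas 4–6, $F$ is a limit of networks of width $w$. We estimate its derivative on four sets.

- On $\{\chi=1\}$, we have $F=\pi g$, and (b) applies.
- The set $\{0<\chi<1\}$ lies in $O(h^{1-n})$ cells contained in $\Omega$. There $F=\pi g\circ R_\nu$, so (2) with $u=1$ gives $\int|DF|^p=O(h)$. The implied constants do not depend on $h$, $J$ or $\delta$.
- On $\{\chi=0,\ \mu\ge\delta\}$, we have $F=\pi J\circ R_\mu$. By (2) and (3), $\int|DF|^p\le C\varepsilon$.
- On $\{\chi=0,\ \mu<\delta\}$, we have $\int|DF|^p\le C\operatorname{Lip}(\Phi)^p\delta^{k+1-p}$.

The last three sets lie in $N$, and $\int_N|Df^*|^p\le C\varepsilon$. Choosing first $h$, then $J$, then $\delta$, we obtain $\|DF-Df^*\|_p^p\le C\varepsilon$. After a change of the output bias, the Poincaré inequality gives the same bound for $\|F-f^*\|_p^p$. ∎

### 4.3 Constructing the decoder (proof of Lemma 8)

We change one coordinate at a time.

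**Lemma 9.** *Assume (I), (II) or (III). Let $J$ be a PL embedding of $L$ and let $\eta>0$. Let $\psi:L\to[-\eta,\eta]$ be Lipschitz, with $\operatorname{dist}(J(\operatorname{supp}\psi),J(\Omega))>10\eta$. For every coordinate vector $e_i$, the map $J+\psi e_i$ is a limit in $W^{1,p}(K)$ of PL embeddings that are isotopic to $J$ and equal $J$ on $\Omega$.*

*Proof.* Take $i=1$ and write $J=(\phi,P)$ with $P:L\to\mathbb R^{w-1}$. By interpolation and Mazur's lemma, we may assume that $\psi$ is PL.

Triangulate $L$ so that $\Omega$ is a subcomplex, $J$ and $\psi$ are affine on simplices, and the images of simplices have diameter less than $\eta$. After an arbitrarily small perturbation, the images of the vertices outside $\Omega$ have algebraically independent coordinates. Let $K'\subset K$ be the union of the simplices disjoint from $\Omega$. A **double pair** is a pair $(x,x')$ in $K'$ with $P(x)=P(x')$ and $\phi(x)>\phi(x')$.

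We will construct a function $\phi'$, smooth on each simplex, with two properties:

1. It orders any two points with the same $P$-image strictly, in the same way as $\phi$.
2. It equals $\phi$ near every point at which $P$ is not locally injective.

Then every map on the segment from $J$ to $(\phi',P)$ is injective and locally bi-Lipschitz, so this segment is an isotopy.

Our $\phi'$ will satisfy $|\phi'-\phi|\le3\eta$, and $\phi'=\phi$ wherever $J$ is within $7\eta$ of $J(\Omega)$. Since $J(L\setminus K')$ is within $\eta$ of $J(\Omega)$, both properties need to be checked only in $K'$.

Any $w$ vertices of $K'$ have affinely independent $P$-images. A double pair gives an affine dependence, so the two smallest simplices containing its points have at least $w+1$ vertices in total.

**Case (I).** There is no double pair. Take $\phi'=\phi+\psi$.

**Case (II).** The two simplices are disjoint and $k$-dimensional, and the dependence is unique up to scale. Hence there are finitely many double pairs.

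For $k\ge2$, a logarithmic cutoff between radii $a^2$ and $a$ has $\int|D\zeta|^k=O(|\log a|^{1-k})$ on $k$-dimensional faces. We can therefore make $\psi$ vanish near any finite set at arbitrarily small cost in $W^{1,k}(K)$. Do so near the points of all double pairs, and take $\phi'=\phi+\psi$.

**Case (III).** A $k$-simplex and a disjoint $(k-1)$-simplex give at most one double pair. All other double pairs come from two $k$-simplices with at most one common vertex, and their $P$-images meet in a segment. In particular, $P$ is locally injective on $K'$ except at vertices.

No segment lies in the $P$-images of the interiors of three $k$-simplices. Otherwise, the third simplex has a vertex $v$ outside the first two. The line shared by the first two images and the image of the face opposite $v$ span a $k$-plane that contains $P(v)$. This plane is defined without $v$, which contradicts algebraic independence.

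So, after removing the preimage $K_0$ of finitely many points under $P|_{K'}$, the double pairs form finitely many pairs of open segments
$$x(t),\ x'(t),\qquad P(x(t))=P(x'(t)),\qquad \phi(x(t))>\phi(x'(t)).$$
The parametrizations are affine, the segments are mutually disjoint, and each lies in the interior of a $k$-simplex. The set $K_0$ is finite, and we take it to contain all vertices of $K'$. As in case (II), make $\psi$ vanish near $K_0$.

Call $t$ *critical* if $\phi(x(t))-\phi(x'(t))\le2\eta$ and one of the two points lies in $\operatorname{supp}\psi$. Adding $\psi$ preserves the order of all other pairs. The critical parameters form compact subsets of the open segments, and the $J$-images of their points are more than $8\eta$ from $J(\Omega)$.

*Interleaved spikes.* Fix a small $r>0$, and consider the integers $j$ for which $jr$ is within $r/2$ of a critical parameter.

- For even $j$, take the ball centered at $x(jr)$, inside its simplex, that meets the upper segment in $|t-jr|\le0.9r$.
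- For odd $j$, do the same at $x'(jr)$ on the lower segment.

There are $O(1/r)$ balls. For small $r$ they are disjoint, and each meets the set of double points only in its own segment. On a ball of radius $a$, let $\omega$ be a smooth radial function with values in $[0,1]$ that equals $1$ up to radius $0.6a$, vanishes beyond $0.8a$, and has gradient $O(1/a)$. Put
$$\phi'=\phi+\psi+2\eta\sum_{\text{upper balls}}\omega-2\eta\sum_{\text{lower balls}}\omega.$$
The spikes only widen the gap of a double pair. At a critical parameter, at least one spike has full height, which compensates for $\psi$. Properties 1 and 2 follow.

*Reducing their cost.* These spikes are too steep, so we reparametrize each ball. Use coordinates centered in a ball of radius $a$, and put $\tau=\log(a/\|x\|_2)$ and
$$\Theta(x)=\varrho(\tau)\frac{x}{\|x\|_2},\qquad \varrho(0)=a,\qquad \varrho'=-b(\varrho).$$
Here $b$ is smooth, $b(\varrho)=\varrho$ outside $[0.5a,0.9a]$, $a^2\le b\le a$ inside this interval, and $b=a^2$ on $[0.6a,0.8a]$. Then $\Theta$ is a smooth diffeomorphism that is the identity near the boundary of the ball.

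The function $\varrho$ reaches $a/2$ by time $\tau=O(1/a)$ and decays exponentially afterwards. In polar coordinates on $\mathbb R^k$,
$$\int|D\Theta|^k\le C\int_0^\infty(|\varrho'|^k+\varrho^k)\,d\tau=O(a^{k-1}),$$
$$\int|D(\omega\circ\Theta)|^k\le C\,(a^{-1}a^2)^k\,a^{-1}=O(a^{k-1}).$$
Extend $\Theta$ by the identity outside the balls. The straight homotopy from the identity to $\Theta$ consists of radial diffeomorphisms, so $(\phi',P)\circ\Theta$ is isotopic to $J$. This map is bounded uniformly in $r$, and it differs from $J+\psi e_1$ only on the balls. Hence
$$\|(\phi',P)\circ\Theta-(J+\psi e_1)\|_{W^{1,k}(K)}^k=O(r^{-1}\cdot r^{k-1})=O(r^{k-2}),$$
which tends to zero because $k\ge3$.

In all three cases, a final PL interpolation completes the proof. ∎

*Proof of Lemma 8.* Enlarge the cubes of $\Omega$ slightly to a set $\Omega^+$ on which $g$ is still injective and affine on each cube. We can join $\iota|_{\Omega^+}$ to $g|_{\Omega^+}$ through such maps: shrink the cubes, move their centers, deform their linear parts, and expand them. When $w=n$, this uses the orientation condition.

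The isotopy extension theorem (Hirsch, 1976, Chapter 8) and interpolation now give a standard PL embedding $G_0$ of $L$ that equals $g$ on $L\cap\Omega^+$.

Both $G_0$ and $g$ send $L\setminus\Omega$ into $U=\mathbb R^w\setminus g(\Omega)$. As the complement of finitely many disjoint compact convex sets, $U$ is $(w-2)$-connected. Since $k\le w-2$, the two maps are homotopic relative to $L\cap\Omega^+$, with the closure of $L\setminus\Omega^+$ staying in $U$.

Discretize this homotopy. For a small $\eta$, we obtain Lipschitz maps $G_0,\dots,G_N=g$ that keep $L\setminus\Omega^+$ at least $20\eta$ away from $g(\Omega)$, with
$$G_{j+1}=G_j+\psi_je_{i_j},\qquad|\psi_j|\le\eta,\qquad\psi_j=0\text{ on }L\cap\Omega^+.$$
Choose a smooth $\zeta:\mathbb R^w\to[0,1]$ that is $0$ within $11\eta$ of $g(\Omega)$ and $1$ at distance at least $20\eta$. The operator
$$S_j(J)=J+\psi_j\,(\zeta\circ J)\,e_{i_j}$$
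is continuous on $W^{1,p}(K)$ and sends $G_j$ to $G_{j+1}$.

Let $\mathcal O$ be the set of standard PL embeddings that equal $g$ on $\Omega$. Lemma 9 gives $S_j(\mathcal O)\subset\overline{\mathcal O}$, and hence $S_j(\overline{\mathcal O})\subset\overline{\mathcal O}$. Since $G_0\in\mathcal O$, we conclude that $g\in\overline{\mathcal O}$. ∎

## 5 Lower bound on minimum width for $W^{1,p}$ approximation

In this section $\sigma$ is any nondecreasing Lipschitz function, so ReLU is included.

Density in $W^{1,p}$ implies density in $L^p$, which requires width at least $\max\{n,m\}$ (Cai, 2023). If the width equals $n=m$, the chain rule shows that the Jacobian of a network is almost everywhere nonnegative or almost everywhere nonpositive. This property passes to $W^{1,p}$ limits, and it fails for $((x_1-\frac12)^2,x_2,\dots,x_n)$.

It remains to exclude the width $w=\kappa(p)-1$ when $w\ge\max\{n,m\}$. Every network of this width is a uniform limit on $Q$ of maps $\pi\circ G$, where $G:\mathbb R^n\to\mathbb R^w$ is continuous and injective. To see this, pad all layers to dimension $w$, and add a small multiple of the identity to $\sigma$ and to each matrix (Johnson, 2019; Chu and Weinkove, 2026).

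### 5.1 Width four fails in $H^1$

Here $5\le n+m/2$ and $n,m\le4$. So either $n=4$ and $m\ge2$, or $(n,m)=(3,4)$.

Write $\operatorname{lk}$ for the linking number of a closed surface and a loop with disjoint images in $\mathbb R^4$. It is the degree of the Gauss map $(x-y)/\|x-y\|_2$ on their product. A continuous injection of an open $4$-ball into $\mathbb R^4$ multiplies linking numbers by its orientation sign (see Hencl and Malý, 2010).

**A sphere and two tori.** Take two round circles $\beta_0,\tau_0$ that form a Hopf link in the ball of radius $1/2$ around $(1,0,0)\in\mathbb R^3$. Rotating them by
$$(s,u,v)\mapsto(s\cos\vartheta,s\sin\vartheta,u,v)$$
gives disjoint tori $B$ and $T$ in $\mathbb R^4$. Let $\beta\subset B$ be a copy of $\beta_0$, and let $\gamma\subset B$ be an orbit of the rotation. Let $A$ be the unit sphere around $(1,0,0,0)$ in the hyperplane $x_2=0$. It misses both tori, and with suitable orientations
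$$\operatorname{lk}(A,\gamma)=1,\qquad\operatorname{lk}(T,\beta)=1,\qquad\operatorname{lk}(T,\gamma)=0.$$

The next lemma expresses the linking number of the sphere with $\gamma$ through ordinary homology classes. Coefficients are real.

**Lemma 10.** *Let $U\subset\mathbb R^4$ be open and let $\theta\in H^1(U;\mathbb R)$ be a cohomology class. There is a bilinear form $\Lambda$ on $H_2(U;\mathbb R)$ such that every continuous $G:A\cup B\to U$ with $G(A)\cap G(B)=\emptyset$ satisfies*
$$\operatorname{lk}(GA,G\gamma)\,\theta(G\beta)-\operatorname{lk}(GA,G\beta)\,\theta(G\gamma)=\Lambda(G_*[A],G_*[B]).\tag{4}$$

*Proof.* Let $X=U\times U$, with diagonal $\Delta$. Let $\Gamma\in H^3(X\setminus\Delta)$ be the pullback of the generator of $H^3(S^3)$ under the Gauss map, and put $\xi=\mathrm{pr}_2^*\theta-\mathrm{pr}_1^*\theta$. In the exact sequence
$$H^4(X)\longrightarrow H^4(X\setminus\Delta)\xrightarrow{\ \partial\ }H^5(X,X\setminus\Delta),$$
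we have $\partial(\Gamma\smile\xi)=\partial\Gamma\smile\xi$.

By excision, we may compute this product on the neighborhood $\{(x,y):[x,y]\subset U\}$ of $\Delta$. There the two projections are homotopic, so $\xi=0$. Hence $\Gamma\smile\xi$ extends to a class on $X$. Its value on $G_*[A]\times G_*[B]$ is bilinear in the two classes.

On $A\times B$, the class $\xi$ pulls back to $G^*\theta$ on the factor $B$, because $A$ is simply connected. The class $\Gamma$ pulls back to the product of the generator of $H^2(A)$ with the class $\operatorname{lk}(GA,G\,\cdot)$ on $B$. Up to a fixed sign, their cup product evaluates to the left side of (4). ∎

**The case $n=4$, $m\ge2$.** It suffices to consider two outputs. Rescale $A\cup B$ into the interior of $Q$. Choose a smooth $f^*:Q\to\mathbb R^2$ that takes values in the unit circle near $A\cup B$, with degree $1$ on $\beta$ and degree $0$ on $\gamma$.

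Suppose that networks $f_j$ of width $4$ converge to $f^*$ in $H^1$. By (1), after a small translation of $A\cup B$, a subsequence converges in $H^1(A\cup B)$. By Fubini's theorem, a further subsequence converges uniformly on some parallel copies of $\beta$ and $\gamma$.

The Jacobians of $f_j|_{A\cup B}$ tend to zero in $L^1$. By the area formula, $f_j(A\cup B)$ misses a point $y$ with $\|y\|_2<1/2$ when $j$ is large. The winding numbers of $f_j\beta$ and $f_j\gamma$ around $y$ are then $1$ and $0$.

Take an injection $G$ whose first two coordinates are close enough to $f_j$ to share these properties. Apply Lemma 10 with $U=(\mathbb R^2\setminus\{y\})\times\mathbb R^2$ and $\theta$ the winding number. Since $H_2(U)=0$, we get $\operatorname{lk}(GA,G\gamma)=0$. But $G$ is injective, so this number is $\pm1$, a contradiction.

**The case $(n,m)=(3,4)$.** We use the following stability result.

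**Lemma 11.** *There is $\varepsilon>0$ with the following property. Let $g:A\cup B\to\mathbb R^4$ be Lipschitz with $\|g-\mathrm{id}\|_{W^{1,2}(A\cup B)}<\varepsilon$. Then $\operatorname{lk}(GA,G\gamma)=1$ for every continuous $G$ that is sufficiently close to $g$ uniformly and has $G(A)\cap G(B)=\emptyset$.*

*Proof.* Let $3\rho=\operatorname{dist}(A\cup B,T)$ and $E=\{x:|g(x)-x|\ge\rho\}$. Chebyshev's inequality gives $\int_E(1+|Dg|^2)\le C\varepsilon^2$. Let $T_1\subset T$ be the union of two circles that generate $H_1(T)$.

Call a vector $z$ with $|z|<\rho$ *bad* if it has one of the forms
$$z=g(x)-y\quad(y\in T),\qquad z=x+\lambda(g(x)-x)-y\quad(y\in T_1,\ 0\le\lambda\le1),$$
with $x\in A\cup B$. Both forms have four parameters, and both force $x\in E$.

The first has Jacobian at most $C|Dg|^2$. The second has Jacobian at most $C|g(x)-x|(1+|Dg|^2)$, and it forces $\lambda|g(x)-x|\le C$. By the area formula, the bad vectors have volume at most $C\varepsilon^2$. For small $\varepsilon$, fix $z$ with $|z|<\rho$ that is not bad.

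Put $U=\mathbb R^4\setminus(T+z)$ and $\theta=\operatorname{lk}(T+z,\cdot)$. Then $g$ maps into $U$, and the straight homotopy from the identity to $g$ misses $T_1+z$. By Alexander duality, a class in $H_2(U)$ is determined by its linking numbers with the two circles of $T_1+z$. Hence $g_*[A]=[A]$ and $g_*[B]=[B]$.

For small $\varepsilon$, Fubini's theorem gives parallel copies of $\beta$ and $\gamma$ on which $|g-\mathrm{id}|<\rho$. Hence $\theta(g\beta)=1$ and $\theta(g\gamma)=0$.

All these properties pass to $G$. Applying (4) to $G$ and to the identity gives
$$\operatorname{lk}(GA,G\gamma)=\Lambda([A],[B])=\operatorname{lk}(A,\gamma)=1.\qquad∎$$

Now choose a sphere $A'$ and a torus $B'$ in the interior of $[0,1]^3$, such that $A'$ bounds a ball disjoint from $B'$. Let $f^*$ be smooth and map them diffeomorphically onto $A$ and $B$. Let $\gamma'\subset B'$ correspond to $\gamma$.

If networks of width $4$ approximate $f^*$, then (1) and Lemma 11 give a small $z$ and an injection $G$ with $\operatorname{lk}(G(A'+z),G(\gamma'+z))=1$. But the image of the translated ball misses $G(\gamma'+z)$, so this number is zero. This proves the lower bound for $p=2$.

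### 5.2 Proof of Theorem 3

For almost every $x_0$, the maps $(F(x_0+rx)-F(x_0))/r$ converge to $DF(x_0)x$ in $W^{1,2}$ on every ball as $r\to0$ (Evans and Gariepy, 1992, Section 6.1). Suppose also that $DF(x_0)$ is invertible. Composing with its inverse gives injections $F_r$ that converge to the identity in $W^{1,2}$ on a large ball.

Fix a small $r$, and let $g$ be a fine mollification of $F_r$. We may assume that $g$ is still close to the identity in $W^{1,2}$. By continuity and injectivity of $F_r$, we may also assume that the straight homotopy from $F_r$ to $g$ keeps the images of $A+z$ and $B+z$ disjoint for all $|z|\le1$.

By slicing, Lemma 11 applies to $g(\cdot+z)-z$ for some such $z$. So $F_r$ preserves the linking number of $A+z$ and $\gamma+z$, and it therefore preserves orientation. Thus the sign of $\det DF(x_0)$ is the orientation sign of $F$, which is constant on $U$. ∎

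### 5.3 The other exponents

Let $p\ne2$, and in this subsection define $k$ by $\kappa(p)=2k+2$. Then $p>k$ or $p=k=1$. We must exclude the width $w=2k+1\ge\max\{n,m\}$. Under the hypotheses of Theorem 1, $k<n$. Write $\mathbb B^a$ for the closed unit ball of $\mathbb R^a$.

**Lemma 12.** *Let $r+a=2k+2$ with $r,a\ge1$. Suppose that smooth maps $f^*:Q\to\mathbb R^a$ and $X:S^r\times\mathbb B^a\to\operatorname{int}Q$ satisfy $X(c)\ne X(-c)$ for all $c$, and*
$$\langle f^*(X(c))-f^*(X(-c)),\,b\rangle>0\quad\text{for all }c=(u,b)\in S^r\times S^{a-1}.\tag{5}$$
*Then $f^*$ is not a $W^{1,p}$ limit of networks of width $2k+1$.*

*Proof.* There is $\eta>0$ such that both hypotheses persist under small uniform changes of $X$, with the left side of (5) at least $3\eta$.

Take a fine grid. The set $\{\mu=0\}\times\{\mu=0\}$ has codimension $2k+2$, while $S^r\times S^{a-1}$ has dimension $2k+1$. Add to $X$ a small generic affine function of $u$. The values of such a function at $u$ and $-u$ vary independently. By transversality, $\mu(X(c))$ and $\mu(X(-c))$ then never both vanish on $S^r\times S^{a-1}$.

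Now compose $X$ with $R_{\max\{\mu,\delta\}}$ for a small $\delta$, and let $K$ be the $k$-skeleton of the cells meeting the image. For every $c\in S^r\times S^{a-1}$, at least one of $X(c)$ and $X(-c)$ lies in $K$.

Suppose that $f^*$ is a limit of networks. On $k$-dimensional faces, $W^{1,p}$ controls the uniform norm. By (1), after a small common translation of $X$ and $K$, there is a continuous injection
$$G=(G',G''):Q\to\mathbb R^a\times\mathbb R^{r-1}$$
with $\|G'-f^*\|_2\le\eta$ on $K$. Put $\widehat G=(G,\operatorname{dist}(\cdot,K))$ and
$$H(c)=\widehat G(X(c))-\widehat G(X(-c))\in\mathbb R^{r+a}.$$
This map is odd and has no zero. Extend it to $\mathbb B^{r+1}\times S^{a-1}$ by
$$H(\lambda u,b)=\lambda H(u,b)+(1-\lambda)(b,0),\qquad0\le\lambda\le1.$$
The extension is nonzero for $\lambda=0$. If $\lambda>0$ and its last coordinate vanishes, then both $X(c)$ and $X(-c)$ lie in $K$. In that case its first $a$ coordinates have positive inner product with $b$.

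So $H$ is an odd map without zeros from $\partial(\mathbb B^{r+1}\times\mathbb B^a)\cong S^{r+a}$ to $\mathbb R^{r+a}$. This contradicts the Borsuk–Ulam theorem. ∎

**Choice of $f^*$ when $\kappa(p)\le n+m/2$.** Put $t=2k+2-n$, $a=2t$ and $r=n-t$. Then $t\ge1$, $a\le m$, and $r=2k+2-a\ge1$. The manifold $M=S^r\times\mathbb R^t\subset\mathbb R^{r+1+t}$ is diffeomorphic to an open subset of $\operatorname{int}Q$, so we work on $M$. For $z=(u,v)$ near $S^r\times\{0\}$, set
$$q_j(z)=\sum_iz_iz_{i+j},\qquad q=(q_1,\dots,q_t),\qquad f^*(z)=(v,q(z)),$$
and extend $f^*$ smoothly to $Q$.

At $z=(u,0)$, let $i$ be the last index with $z_i\ne0$. For $0\le j\le t$, the last nonzero entry of $\nabla q_j(z)$ has index $i+j$, so these gradients are independent. Since $\nabla q_0$ is normal to $M$, the derivative of $q$ maps $T_zM$ onto $\mathbb R^t$.

Let $W(u):\mathbb R^t\to T_zM$ be its minimum-norm right inverse. It is smooth and odd in $u$. For $b=(b',b'')$ and a small $\epsilon$, let $X(u,b)$ be the point of $M$ nearest to
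$$(u,\epsilon b')+\epsilon W(u)b''.$$
Since $q$ is even, Taylor's formula gives
$$f^*(X(u,b))-f^*(X(-u,-b))=2\epsilon b+O(\epsilon^2).\tag{6}$$
Thus Lemma 12 applies to the first $a$ outputs.

**Choice of $f^*$ when $(n,m)=(4,3)$.** Only $2<p\le3$ remains, so $k=2$. Take $r=a=3$ and the Hopf map $f^*(z_1,z_2)=(|z_1|^2-|z_2|^2,\,2z_1\bar z_2)$ on $\mathbb C^2$. It is even, and its derivative is onto along $S^3$. With $W(u)$ the minimum-norm right inverse, $X(u,b)=u+\epsilon W(u)b$ satisfies (6). Rescaling into $Q$ completes the proof of Theorem 1. ∎

## 6 Conclusion

We found the minimum width for $W^{1,p}$ approximation with regular activation functions when $\kappa(p)\le d_x+d_y/2$, including all integer exponents. Interleaved spikes remove the critical obstruction for integers $p\ge3$. In $H^1$ part of it survives, and the same part fixes the sign of the Jacobian of $W^{1,2}$ homeomorphisms in $\mathbb R^4$.

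We do not determine the minimum width in general when $\kappa(p)>d_x+d_y/2$. In the range of Theorem 1, our bounds for ReLU can still differ by one. Hajłasz's borderline question in dimensions five and higher is also not settled here.

## A Proof of Lemma 4

It suffices to approximate $\pi\circ\Phi\circ\iota$ for a smooth diffeomorphism $\Phi$. Write points of $\mathbb R^w$ as $(y',y_w)$.

**Making $\Phi$ preserve volume.** If $w>m$, postcompose $\Phi$ with
$$y\mapsto\Big(y',\int_0^{y_w}|\det D\Phi^{-1}(y',s)|\,ds\Big).$$
Otherwise $w>n$, and we precompose it with the inverse of $y\mapsto(y',\int_0^{y_w}|\det D\Phi(y',s)|\,ds)$.

Neither operation changes $\pi\circ\Phi\circ\iota$. The new $\Phi$ is a smooth injection with $|\det D\Phi|=1$ on a convex neighborhood $V$ of $\iota(Q)$. Affine maps cost no width, so we may assume $\Phi(0)=0$ and $D\Phi(0)=I$.

**Reduction to shears.** The maps $\Phi_t(y)=\Phi(ty)/t$ form a smooth volume-preserving isotopy from the identity to $\Phi$. Its velocity field is divergence-free on $\Phi_t(V)$. By the Poincaré lemma, the components of this field are $\sum_j\partial_jA_{ij}$ for a skew matrix $A$ that is smooth in $(t,y)$.

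Approximate $A$ by polynomials in $C^3$ near the trajectories of $\iota(Q)$. Polynomials in $y$ are linear combinations of powers of affine functions. So the resulting field is a finite sum of fields $c(t)\ell(y)^jv$, with $\ell$ affine and $\nabla\ell\cdot v=0$.

By the Lie–Trotter formula, $\Phi$ is a $C^1$ limit near $\iota(Q)$ of compositions of their flows. In suitable affine coordinates, each flow is a polynomial shear
$$(y_1,y_2,\dots)\mapsto(y_1,y_2+\phi(y_1),\dots).$$
It remains to approximate these shears in the Lipschitz norm on bounded sets. This convergence passes to compositions because the limits are $C^1$.

**Leaky-ReLU.** Bounded coordinates pass through a layer unchanged after a shift. If the slope is $\alpha$, then $\sigma^{-1}(s)=-\sigma(-s)/\alpha$. We can therefore apply $\sigma$ to $y_1-b$, add a multiple of the result to $y_2$, and restore $y_1$. Repeating this gives every PL function $\phi$ exactly, and PL functions approximate polynomials in the Lipschitz norm.

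**The other regular activation functions.** Let $\sigma'(a)\sigma''(a)\ne0$ and $b=\sigma''(a)/(2\sigma'(a))$. In $C^1$ on bounded sets,
$$\frac{\sigma(a+\epsilon s)-\sigma(a)}{\epsilon\sigma'(a)}=s+\epsilon bs^2+O(\epsilon^2).$$
Iterate this map $N$ times with $\epsilon=c/(bN)$. For small $|c|$, the iterates converge in $C^1$ to $M_c(s)=s/(1-cs)$. With $\epsilon=N^{-2}$ they converge to the identity, which we use on the other coordinates.

Apply $M_c$ to $y_1$, add a multiple of the result to $y_2$, and apply $M_{-c}$ to restore $y_1$. This approximates the shear by any linear combination of constants and the functions $M_c$. Difference quotients in $c$ at $0$ give all monomials. ∎

## B Proofs of Lemmas 6 and 7

### B.1 Proof of Lemma 6

Where coordinate $i$ is clipped, its gradient vanishes almost everywhere. Elsewhere, its gradient is $(e_i-b)/\nu$, where
$$b=(x_i-c_i)\nabla\nu/\nu,\qquad\|b\|_1\le1.$$
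Hence $|DR_\nu|\le2/\nu$, and the matrix $M=DR_\nu$ satisfies $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$.

Suppose that $\inf\nu>0$. Mollification preserves the last inequality. After adding $\lambda\,\mathrm{id}$ with $\lambda>0$, we obtain a smooth map $\Psi$ with $|\Psi(x)-\Psi(x')|\ge\lambda|x-x'|$. To see this, consider a coordinate in which $|x_i-x'_i|$ is largest. So $\Psi$ is a diffeomorphism of $\mathbb R^n$. Such maps converge to $R_\nu$ in $W^{1,p}(Q)$, and $\iota\circ\Psi=(\Psi\times\mathrm{id})\circ\iota$. Thus $\iota\circ R_\nu\in\mathcal E$.

For (2), rescale the cell to $[-1,1]^n$. If $\mu<\delta$, then $k+1$ coordinates lie in $(-\delta,\delta)$, which gives the first bound.

For the second, fix the set $I$ of the $k$ coordinates that are smallest in absolute value, and fix the values of the others. Then $\mu=\min_{i\notin I}|x_i|$, and $R_\mu$ maps the cube $\{|x_I|\le\mu\}$ onto a $k$-face by the dilation $1/\mu$. Integration in $x_I$ gives $\mu^{k-p}$ times the integral of $u$ over that face. This factor is integrable in the other coordinates because $p-k<1$. ∎

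### B.2 Proof of Lemma 7

**The case $w>n$.** Let $g$ be a PL map that is close to $(f^*,0)$ in the Lipschitz norm and has its vertices in general position. Different $n$-simplices have images that span different affine $n$-planes. So, outside a closed null set, $g$ is locally affine and no point shares its image with another point. Fill almost all of this open set with finitely many disjoint closed cubes.

**The case $w=n$.** Here $m\le n-1$ and $p<n-1$. Pad $f^*$ to $n-1$ outputs. Approximate it in the Lipschitz norm by a PL map $f'$ that has rank $n-1$ on every $n$-simplex.

Let $S$ be the union of the boundaries of these simplices, and let $N$ be a closed polyhedral neighborhood of $S$ with small volume. Choose a Lipschitz $\chi:Q'\to[0,1]$ that is $1$ near $S$ and $0$ outside $N$.

In a grid of mesh $H$ in $\mathbb R^{n-1}$, let $\Pi$ project each cell radially from its center onto its boundary. This is $R_\mu$ for the $(n-2)$-skeleton. Let $\Sigma$ be the preimage of the centers under $f'$, and put
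$$g'=f'+\chi\,(\Pi\circ f'-f').$$
Then $|D(g'-f')|\le H|D\chi|+C\chi/(\mu\circ f')$. The periodic function $\mu^{-p}$ is locally integrable because $p<n-1$, and $f'$ is an affine surjection on each simplex. Hence
$$\limsup_{H\to0}\int_{Q'}|D(g'-f')|^p\le C\operatorname{vol}(N).$$

On each simplex, choose an affine function that completes $f'$ to an orientation-preserving affine isomorphism. Add constants so that these functions have disjoint ranges on different simplices. Let $\phi$ be a Lipschitz function that agrees with them on $\{\chi<1\}$, and put $g=(g',\phi)$.

Let $x\notin N\cup\Sigma$ be such that $f'(x)$ lies in the interior of a cell, and suppose that $g(x')=g(x)$. Then $\chi(x')<1$, since otherwise $g'(x')$ would lie on the boundary of a cell. The last coordinate shows that $x'$ lies in the same simplex as $x$. Also $f'(x')$ lies in the same cell as $f'(x)$. Therefore $|x-x'|\le C'H$, with $C'$ independent of $H$.

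If $\operatorname{dist}(x,N)>C'H$, it follows that $\chi(x')=0$, and hence $x'=x$. The points $x$ with these properties form an open set, and the volume of its complement tends to $\operatorname{vol}(N)$ as $H\to0$. Choose $N$ small, then $H$ small, and fill almost all of this set with cubes. ∎

## C Proof of Theorem 2

Leaky-ReLU with slope $\alpha$ equals $\alpha s+(1-\alpha)\operatorname{ReLU}(s)$. With one spare neuron, a ReLU network can apply it to one coordinate at a time on a bounded set. So Theorem 1 gives $w_{\min}\le w^*+1$, and Section 5 gives the stated lower bound $w^*$.

It remains to exclude width $m$. Since $w_{\min}\ge n\ge2$, we may assume $m\ge2$. Let
$$f^*(x)_j=\operatorname{Re}(x_1+\mathrm ix_2)^j,\qquad j=1,\dots,m.$$
Every nonzero linear combination of these functions is harmonic and nonconstant. Fix a closed ball $V\subset Q$.

Suppose that $f^*$ is a limit of ReLU networks of width $m$. For every $\varepsilon>0$, there are then such a network $f$ and a set $Y\subset V$ with
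$$\operatorname{vol}(V\setminus Y)<\varepsilon,\qquad|f-f^*|+|Df-Df^*|<\varepsilon\ \text{ on }Y.$$
ReLU acts continuously on $W^{1,p}$, so we may assume that all layers have dimension $m$ and that all affine maps after the first are invertible. Conjugating the individual ReLU units by these maps gives
$$f=P_N\circ\dots\circ P_1\circ t.$$
Here $t$ is affine, and each $P_i$ fixes a half-space $\{\ell_i\ge0\}$ and sends its complement into $\{\ell_i=0\}$. These are the projections used by Kim et al. (2024). Normalize the affine functions $\ell_i$ by $\|\nabla\ell_i\|_2=1$.

Let $E_i\subset V$ consist of the inputs for which $P_i$ is the last projection that moves the state. Let $E_0$ consist of those for which none does. On $E_0$, $Df$ is constant almost everywhere. Since $Df^*$ takes no value on a set of positive measure, $E_0$ cannot contain almost all of $Y$ when $\varepsilon$ is small.

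Take the largest $i\ge1$ with $\operatorname{vol}(E_i\cap Y)>0$. Then $\ell_i\circ f\ge0$ almost everywhere on $Y$. On $E_i$, the function $\ell_i\circ f$ vanishes, and so does its gradient almost everywhere. Thus $u_\varepsilon=\ell_i\circ f^*$ satisfies
$$u_\varepsilon\ge-C\varepsilon\ \text{ a.e. on }Y,\qquad|u_\varepsilon(x_\varepsilon)|+|Du_\varepsilon(x_\varepsilon)|\le C\varepsilon\ \text{ for some }x_\varepsilon\in V.$$

The coefficients of $\ell_i$ stay bounded as $\varepsilon\to0$. Along a subsequence, we obtain a nonconstant harmonic polynomial $u\ge0$ on $V$ with $u(x_0)=0$ and $Du(x_0)=0$ at some $x_0\in V$. This contradicts the strong maximum principle if $x_0$ is an interior point, and Hopf's boundary lemma otherwise. ∎
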